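# Consistent Sequential Learning with a Rising Cap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of decisions is $(\gamma,K)$-consistent if similar individuals who arrive at most $K$ rounds apart receive similar outcomes, up to a slack $\gamma$. Heidari and Krause proved that this requirement adds at most $K/\gamma$ to the PAC sample complexity of a class of fair hypotheses. We derive their bound from one formula: output the minimum of the learned hypothesis and a cap that rises by $\gamma$ every $K$ rounds. A short comparison transfers the bound to their own algorithm. We also prove that the bound is tight and determine the exact worst-case cost of consistency.

## 1 Introduction

A lender or employer that retrains its model may end up treating two nearly identical applicants very differently, only because one arrived just before the update and the other just after. Heidari and Krause [2018] introduced *consistent sequential (CS) learning* to rule this out. Their main theorem states that a class of fair hypotheses with PAC sample complexity $\mathcal N(\epsilon,\delta)$ can be CS-learned from $\mathcal N(\epsilon,\delta)+K/\gamma$ instances, and that this is tight on some examples.

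Their proof analyzes an algorithm called *Consistently Follow The Leader* (CFTL). It first uses a Helly-type lemma on intervals to show that a consistent label always exists. It then handles $K=1$ with a potential function and a three-way case analysis, and finally introduces a second potential for $K>1$.

We replace these steps with one observation: *the minimum of two consistent sequences is consistent.* The predictions of a fair hypothesis form one such sequence, and a slowly rising cap forms another. Their minimum is $0$ while the learner collects data, and equals the hypothesis once the cap reaches $1$. This is the entire upper bound. It treats all $K$ at once and does not even use the triangle inequality. CFTL never falls below the capped sequence, so it inherits the guarantee.

The tightness claim needs one clarification. The original lower bound presumes that the learner's first label is the prediction of a hypothesis in the class, as it is for CFTL. For such learners our upper and lower bounds match exactly. A learner that hedges at $1/2$ can halve the delay, and we show that no learner does better in the worst case. For unrestricted learners, then, the order $K/\gamma$ is tight and the correct leading constant is $1/2$.

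### 1.1 Related Work

The model, the $K/\gamma$ bound, CFTL and the two-hypothesis lower-bound argument are due to Heidari and Krause [2018], who build on the individual fairness of Dwork *et al.* [2012]. The staircase $0,\gamma,2\gamma,\dots$ appears in their lower bound as the path that a learner is forced to take. Here it drives the upper bound. Their model is discussed in [Zhang and Liu, 2020; Gupta and Kamble, 2021; Salem *et al.*, 2021], but we know of no proof of the theorem other than the original.

The closest algorithmic idea is the Cautious Fair Exploration of Gupta and Kamble [2021], which makes conservative decisions while learning and raises them afterwards. Their constraint is one-sided, so decisions may rise at once, and their objective is regret.

The closure of Lipschitz functions under minima and maxima is classical, as is the interval of admissible values at a new point [McShane, 1934; Whitney, 1934]. Comparison with an explicit barrier is a standard device in analysis. Our proofs borrow these ideas but rely on no outside result.

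## 2 Model and Preliminaries

We use the model of Heidari and Krause [2018]. Pairs $(\mathbf x_t,y_t)\in\mathcal X\times[0,1]$, for $t=0,1,\dots$, are drawn independently from an unknown distribution $\mathcal D$. In round $t$ the learner sees $\mathbf x_t$, commits to a label $\bar y_t\in[0,1]$, and then sees $y_t$. Fix a metric $d$ on $\mathcal X$, a slack $\gamma>0$, an integer $K\ge1$, and a class $\mathcal H$ of functions $\mathcal X\to[0,1]$.

**Definition 1 (Consistency)** *Given the contexts $\mathbf x_0,\mathbf x_1,\dots$, a real sequence $(a_t)$ is* $(\gamma,K)$-consistent*, or simply* consistent*, if*
$$|a_s-a_t|\le d(\mathbf x_s,\mathbf x_t)+\gamma\qquad\text{whenever }|s-t|\le K.$$

Call $h^*\in\mathcal H$ *$\epsilon$-good* if its expected loss satisfies $L_{\mathcal D}(h^*)\le\min_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon$. A PAC learner for $\mathcal H$ takes $N=\mathcal N(\epsilon,\delta)$ examples and returns a member of $\mathcal H$ that is $\epsilon$-good with probability at least $1-\delta$.

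**Definition 2 (CS-learning)** *A learner* CS-learns $\mathcal H$ from $n$ instances *if, for every $\mathcal D$,*

- *its labels are always consistent, and*
- *with probability at least $1-\delta$, it finds an $\epsilon$-good $h^*$ and outputs $\bar y_t=h^*(\mathbf x_t)$ for all $t\ge n$.*

*The least $n$ for which such a learner exists is the* sample complexity of CS-learning.

**Assumption 1** *There is an $\eta\in[0,\gamma]$ such that every $h\in\mathcal H$ is $\eta$-fair, meaning that $|h(\mathbf x)-h(\mathbf x')|\le d(\mathbf x,\mathbf x')+\eta$ for all $\mathbf x,\mathbf x'$.*

The original theorem takes $\eta=0$. We allow every $\eta\le\gamma$. For tightness we use the original example.

**Example 1** *There is a single context, and $\mathcal H$ consists of the constants $h_0\equiv0$ and $h_1\equiv1$, under squared loss. The setting is realizable: all true labels equal an unknown bit $b$. Let $\epsilon<1$ and $\delta<1/2$. Then only $h_b$ is $\epsilon$-good, and $N=1$.*

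## 3 Algorithm

Let the *cap* $c_t$ be $0$ in the first $N$ rounds, $\gamma$ in the next $K$ rounds, $2\gamma$ in the $K$ rounds after those, and so on. Let $h^*$ be the output of the PAC learner on the first $N$ examples. In round $t$, the *capped learner* outputs
$$z_t=\min\{h^*(\mathbf x_t),\,c_t\}.\tag{1}$$
For $t<N$ this label is $0$, so $h^*$ is not needed before it is available. The cap is at least $1$ from round
$$T=N+K\big(\lceil1/\gamma\rceil-1\big)$$
onward.

**Theorem 1** *Under Assumption 1, the sample complexity of CS-learning $\mathcal H$ is at most $T<\mathcal N(\epsilon,\delta)+K/\gamma$.*

*The bound is tight. In Example 1, every learner whose first label is the prediction of a member of $\mathcal H$ needs $T$ instances, and every learner whatsoever needs $N+K(\lceil1/(2\gamma)\rceil-1)$.*

**Proof** Let $|s-t|\le K$. Then $|c_s-c_t|\le\gamma$, so Assumption 1 gives
$$|z_s-z_t|\le\max\big\{|h^*(\mathbf x_s)-h^*(\mathbf x_t)|,\ |c_s-c_t|\big\}\le d(\mathbf x_s,\mathbf x_t)+\gamma.\tag{2}$$
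Thus $(z_t)$ is consistent. For $t\ge T$ we have $z_t=h^*(\mathbf x_t)$, and $h^*$ is $\epsilon$-good with probability at least $1-\delta$. This proves the upper bound.

For tightness, suppose a possibly randomized learner CS-learns Example 1 from $n$ instances. Put $\rho=1$ if its first label always lies in $\{0,1\}$, and $\rho=1/2$ otherwise. The law of $\bar y_0$ does not depend on $b$, so for some $b$ we have $|\bar y_0-b|\ge\rho$ with probability at least $1/2$. Since $\delta<1/2$, some such run also has $\bar y_n=b$. With a single context, labels move by at most $\gamma$ over any span of at most $K$ rounds, so $\rho\le\gamma\lceil n/K\rceil$. Hence $n\ge1+K(\lceil\rho/\gamma\rceil-1)$, which gives both claims because $N=1$. ∎

The theorem is now proved. The capped learner makes no useful predictions during training, however, so we show that the same formula also yields the guarantee for CFTL.

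In round $t$, CFTL has a *proposal* $p_t\in[0,1]$, namely the prediction of its current hypothesis. We let the proposals be arbitrary for $t<N$. Training then stops, so $p_t=h^*(\mathbf x_t)$ for $t\ge N$. Write $w_{st}=d(\mathbf x_s,\mathbf x_t)+\gamma$ and $W_t=\{s\ge0:t-K\le s<t\}$. The label $\bar y_t$ of CFTL is the point of $[l_t,u_t]$ nearest to $p_t$, where
$$l_t=\max_{s\in W_t}(\bar y_s-w_{st}),\qquad u_t=\min_{s\in W_t}(\bar y_s+w_{st}),$$
with $l_0=-\infty$ and $u_0=\infty$.

**Corollary 1** *Under Assumption 1, the labels of CFTL are well defined, consistent and in $[0,1]$, and $\bar y_t=h^*(\mathbf x_t)$ for all $t\ge T$.*

**Proof** If the labels before round $t$ are consistent, then $\bar y_r-\bar y_s\le w_{rs}\le w_{rt}+w_{st}$ for all $r,s\in W_t$. This says that $l_t\le u_t$, and any point of $[l_t,u_t]$ keeps the labels consistent.

Next, $\bar y_t\ge z_t$ for all $t$, by induction. Indeed, (2) gives $\bar y_s+w_{st}\ge z_s+w_{st}\ge z_t$ for all $s\in W_t$, so $u_t\ge z_t$. Also $p_t\ge z_t$ by (1). Therefore
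$$\bar y_t\ge\min\{p_t,u_t\}\ge z_t.$$
In particular, $\bar y_t\ge0$ always, and $\bar y_t\ge h^*(\mathbf x_t)$ for $t\ge T$.

The labels $1-\bar y_t$ arise by the same rule from the proposals $1-p_t$, and $1-h^*$ is also $\eta$-fair with values in $[0,1]$. By symmetry, $\bar y_t\le1$ always, and $\bar y_t\le h^*(\mathbf x_t)$ for $t\ge T$. ∎

The original pseudocode retrains one extra time, on $N+1$ examples. For that version, read $N+1$ for $N$. The conclusion still covers every round $t>N+K/\gamma$, as the original claims.

## 4 Extensions and Discussion

Nothing in this section is needed for the proofs above.

**The exact cost of consistency** Replace the cap by a band that widens around $1/2$:
$$\bar y_t=\max\big\{\tfrac12-c_t,\ \min\{h^*(\mathbf x_t),\ \tfrac12+c_t\}\big\}.$$
The first inequality in (2) holds for maxima as well as minima, so these labels are consistent. They lie between $1/2$ and $h^*(\mathbf x_t)$. They equal $1/2$ for $t<N$, and equal $h^*(\mathbf x_t)$ once $c_t\ge1/2$. Hence
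$$N+K\big(\lceil1/(2\gamma)\rceil-1\big)$$
instances suffice for every class satisfying Assumption 1. This matches the second lower bound of Theorem 1 exactly, so no other example can strengthen that bound.

**Hypotheses with $\eta>0$** For $0<\eta<\gamma$, Heidari and Krause [2018] obtain a delay of $K/(\gamma-\eta)$, and their analysis gives no bound at $\eta=\gamma$. Theorem 1 and Corollary 1 give a delay below $K/\gamma$ throughout $0\le\eta\le\gamma$. The reason is that (2) takes the maximum of the two changes, so the hypothesis and the cap can each use the whole slack.

**Realizability** The upper bounds hold in both the realizable and the agnostic setting. Allowing all distributions in Example 1 preserves the lower bound $n\ge1+K(\lceil\rho/\gamma\rceil-1)$, while $N$ remains independent of $K$ and $\gamma$. The bounds still match exactly when $(1-\epsilon)/2\le\delta<1/2$. Indeed, $L_{\mathcal D}(h_1)-L_{\mathcal D}(h_0)=1-2\,\mathbb E[y]$, so returning $h_1$ with probability $y_0$, and $h_0$ otherwise, fails with probability at most $(1-\epsilon)/2$. Thus $N=1$ again.

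**Classification** For binary classification, read each label as the probability of the positive class, and the results apply unchanged. For several classes, Heidari and Krause suggest comparing label distributions in a metric such as the $L_\infty$ distance, and leave the analysis open. Suppose the metric comes from a norm in which the probability simplex has diameter $R>0$, and that hypotheses are $\eta$-fair in this norm with $\eta<\gamma$. Fix a distribution $q$ and output
$$q_t=(1-\lambda_t)\,q+\lambda_t\,h^*(\mathbf x_t),\qquad\lambda_t=\min\Big\{1,\ \frac{\gamma-\eta}{\gamma R}\,c_t\Big\}.$$
For $|s-t|\le K$,
$$\|q_s-q_t\|\le\|h^*(\mathbf x_s)-h^*(\mathbf x_t)\|+R\,|\lambda_s-\lambda_t|\le d(\mathbf x_s,\mathbf x_t)+\gamma.$$
Since $\lambda_t=0$ for $t<N$ and $\lambda_t=1$ from round $N+K(\lceil R/(\gamma-\eta)\rceil-1)$ onward, the delay is below $KR/(\gamma-\eta)$.

## 5 Conclusion

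The $K/\gamma$ bound for CS-learning holds because capping a fair hypothesis by a slowly rising staircase preserves consistency. The same capped sequence controls CFTL, and its two-sided version is optimal in the worst case. These results concern only the time until the learner follows a good hypothesis. A natural next question is how small the total loss before that time can be made.

## References

[Dwork *et al.*, 2012] Cynthia Dwork, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Richard Zemel. Fairness through awareness. In *Proceedings of the Innovations in Theoretical Computer Science Conference*, pages 214–226, 2012.

[Gupta and Kamble, 2021] Swati Gupta and Vijay Kamble. Individual fairness in hindsight. *Journal of Machine Learning Research*, 22:1–35, 2021.

[Heidari and Krause, 2018] Hoda Heidari and Andreas Krause. Preventing disparate treatment in sequential decision making. In *Proceedings of the International Joint Conference on Artificial Intelligence*, pages 2248–2254, 2018.

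[McShane, 1934] Edward J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[Salem *et al.*, 2021] Jad Salem, Swati Gupta, and Vijay Kamble. Algorithmic challenges in ensuring fairness at the time of decision. *arXiv preprint arXiv:2103.09287*, 2021.

[Whitney, 1934] Hassler Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36:63–89, 1934.

[Zhang and Liu, 2020] Xueru Zhang and Mingyan Liu. Fairness in learning-based sequential decision algorithms: A survey. *arXiv preprint arXiv:2001.04861*, 2020.
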